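# Optimal Slice Widths in Ellipsoids: A Short Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Hit-and-Run Slice Sampling depends on one tuning parameter, the slice width. Yallup, Kroupa and Handley showed that in a high-dimensional ellipsoid $\{x: x^\top Ax\le 1\}$ the cheapest width $w_*$ is asymptotic to $c/\sqrt{\operatorname{Tr}A}$, for an explicit universal constant $c$. This paper gives a short, self-contained proof that involves no convergence of random variables. The cost of an update is found by direct counting. The constant comes from an exact identity for chords of a ball, and two applications of a Jensen-type comparison finish the argument. The proof yields the stronger statement that $|c^2/w_*^2-\operatorname{Tr}A|\le 2\lambda_{\max}(A)$ for every ellipsoid in every dimension.

## 1 Introduction

Sampling under a hard likelihood constraint is the central computational step of Nested Sampling (Skilling, 2006). A widely used approach (Handley et al., 2015) combines random directions (Smith, 1984) with one-dimensional slice updates (Neal, 2003), giving Hit-and-Run Slice Sampling (HRSS). The basic model problem is the uniform distribution on an ellipsoid

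$$E=\{x\in\mathbb R^d: x^\top Ax\le 1\},$$

with $A$ symmetric positive definite. The main theorem of Yallup et al. (2026, Theorem 3) concerns sequences of such matrices with eigenvalues in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. It states that the width minimising the expected cost of an update satisfies

$$w_*=4\kappa_\infty\sqrt{\frac{2}{\pi\mu d}}\,[1+o(1)]\quad\text{as }d\to\infty,\qquad \mu:=\frac1d\operatorname{Tr}A, \tag{1}$$

where $\kappa_\infty\approx1.3035$. Their proof solves an integral equation for the cost and then uses eleven lemmas to pass to the limit in $d$.

This paper replaces both parts. The contributions are:

1. A derivation of the cost formula by counting, with no equation to solve (Theorem 1).
2. A comparison inequality that bounds the change in the optimal width when the slice length is multiplied by an independent random factor (Lemma 2).
3. A proof of (1) from two uses of that inequality, with an explicit error bound in every dimension and a weaker assumption on the spectrum (Theorem 3).

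Section 3 describes the results and Appendix A contains the complete proofs. No result of Yallup et al. is assumed.

## 2 Background and Theoretical Framework

### 2.1 Hit-and-Run Slice Sampling

From the current point, HRSS draws a uniform unit direction and updates the point along the resulting line. The *slice* is the chord of the domain through the current point. Choose coordinates on the line so that the slice is $[0,\ell]$ and the current point is $x_0$. An update with width $w>0$ has two stages (Neal, 2003).

**Stepping-out.** Start from the bracket $[x_0-U,\,x_0-U+w]$, with $U$ uniform on $(0,w)$. Move each endpoint outwards in steps of size $w$ for as long as it lies in the slice. Let $N_{\rm out}$ be the total number of steps.

**Shrinkage.** Propose a uniform point of the bracket, and stop if it lies in the slice. Otherwise make it the new endpoint on its side and repeat. Let $N_{\rm shrink}$ be the number of proposals.

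As in Yallup et al. (2026), the cost is $N_{\rm evals}=N_{\rm out}+N_{\rm shrink}$. Charging also for the two initial endpoints would add $2$ and change no minimiser.

### 2.2 Earlier analyses

The cost formula, the optimality equation and the reduction of an ellipsoid to a ball are due to Yallup et al. (2026). We keep these as the outline of the proof, together with their count of stepping-out steps. Campbell (2026) also obtains the cost formula and the optimum for a fixed slice, through a partial differential equation for a generating function, and goes on to treat doubling and automatic tuning. We know of no other proof of (1).

Several of the tools used here are classical. The count of shrinkage steps adapts the "first arrival in an interval" argument used for records (Rényi, 1962) and randomised quicksort (Motwani & Raghavan, 1995). Beta laws and Gaussian representations for uniform points in a ball are well known (Barthe et al., 2005; Polyak & Shcherbakov, 2016). The quantity $\operatorname{Tr}A-2\lambda_{\max}$ in Lemma 3 is familiar from Stein estimation (Bock, 1975), and we claim no novelty for that lemma.

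## 3 Optimal slice width tuning

**Computational cost.** Consider a location at distance $t<w$ outside the slice. The stepped-out bracket covers it with probability $1-t/w$. If it is covered, proposals land there with intensity $dt/(\ell+t)$. Adding the two sides, the accepted proposal and the stepping-out steps gives (Theorem 1)

$$\mathbb E[N_{\rm evals}\mid \ell]=C_\ell(w):=\frac{\ell}{w}+1+2\int_0^w\Big(1-\frac tw\Big)\frac{dt}{\ell+t}. \tag{2}$$

For a random slice length $L$, write $W(L)$ for the minimiser of $\mathbb E[C_L(w)]$.

**Ellipsoidal level sets.** Let $B$ be the length of the chord of the unit ball through a uniform point. The chord of $E$ in direction $v$ has length $B/\sqrt{v^\top Av}$. On the other hand, $B$ times an independent $\chi_{d+2}$ variable has exactly the law of $2\chi_3$, whatever the dimension (Lemma 4).

Thus the chord of $E$ and the universal length $2\chi_3$ are both independent rescalings of $B$. Jensen's inequality controls the effect of each rescaling on $W$, and gives (Theorem 3)

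$$\operatorname{Tr}A-2\lambda_{\max}(A)\ \le\ \frac{c^2}{w_*^2}\ \le\ \operatorname{Tr}A+2\mu,\qquad c=W(2\chi_3)=4\kappa_\infty\sqrt{2/\pi}. \tag{3}$$

**Isotropic level sets.** In a ball of radius $r$, the optimal width lies between $cr/\sqrt{d+2}$ and $cr/\sqrt d$ (Corollary 1).

**Remarks on assumptions.** By (3), the law (1) holds whenever $\lambda_{\max}(A)/\operatorname{Tr}A\to0$, so no lower bound on the smallest eigenvalue is needed. A similar limit on eccentricity appears in the scaling theory of random-walk Metropolis (Sherlock & Roberts, 2009).

## 4 Discussion

The table compares the two proofs step by step.

| Step | Yallup et al. (2026) | This paper |
|---|---|---|
| Shrinkage cost | Two-variable integral equation, ansatz, uniqueness proof | One geometric series |
| Chords of the ball | Lemmas 1–8: Gamma-ratio bounds, weak convergence, uniform integrability | Exact Beta–Gamma identity |
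| Anisotropy | Lemmas 9–10: fourth moments on the sphere, Taylor remainders, Slutsky's theorem | One Gaussian integral |
| Behaviour of the minimiser | Lemma 11: uniform contraction of fixed-point maps | Jensen's inequality |

The main saving comes from comparing optimal widths directly at fixed $d$. This removes the need to show in turn that laws, expectations and fixed points converge. As in the original theorem, the quantity optimised is the cost of one update from a uniform starting point.

## 5 Conclusion

The optimal-width law for HRSS follows from a counting argument, an exact chord identity and convexity. The same proof shows that the $o(1)$ in (1) is $O(1/d)$ under the original assumptions, and bounds the error explicitly for any given ellipsoid.

## A Optimal scaling of hit-and-run slice sampling

Section A.1 studies the minimiser of the function defined in (2). Section A.2 supplies two facts about ellipsoids, and Section A.3 proves the theorems.

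### A.1 Technical lemmas

Differentiating the function $C_\ell$ in (2) gives $C_\ell'(w)=h(w,\ell)/w^2$, where

$$h(w,\ell):=2\int_0^w\frac{t}{\ell+t}\,dt-\ell\;=\;2w-\ell-2\ell\ln\Big(1+\frac w\ell\Big). \tag{4}$$

In this section $L$ is a positive random variable with $\mathbb E[L]$ and $\mathbb E[1/L]$ finite.

**Lemma 1 (Optimality equation).** *The function $w\mapsto\mathbb E[h(w,L)]$ is strictly increasing and has a unique zero $W(L)>0$. This zero is the unique minimiser of $\mathbb E[C_L(w)]$, and $W(sL)=sW(L)$ for every constant $s>0$.*

*Proof.* We have
$$\mathbb E[h(w,L)]=2\int_0^w\mathbb E\Big[\frac{t}{L+t}\Big]dt-\mathbb E[L].$$
The integrand is positive, bounded and increasing in $t$. So the expression increases continuously and strictly from $-\mathbb E[L]$ to $\infty$.

The mean cost is finite because $C_\ell(w)\le \ell/w+1+w/\ell$. The bound $|h(w,\ell)|\le 2w+\ell$ allows differentiation under the expectation. The derivative $\mathbb E[h(w,L)]/w^2$ is negative before $W(L)$ and positive after it. The last claim follows from $h(sw,s\ell)=s\,h(w,\ell)$. ∎

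**Lemma 2 (Random rescaling).** *Let $S>0$ be independent of $L$, with $\mathbb E[S^2]$ and $\mathbb E[S^{-2}]$ finite. Then*

$$\frac1{\mathbb E[S^{-2}]}\ \le\ \frac{W(SL)^2}{W(L)^2}\ \le\ \mathbb E[S^2].$$

*Proof.* The terms $t/(\ell+t)$ and $-\ell$ in (4) are convex in $\ell$. In the variable $p=1/\ell$ they read $tp/(1+tp)$ and $-1/p$, which are concave. Thus $h$ is convex in $\ell$ and concave in $1/\ell$. Jensen's inequality, applied conditionally on $L$, gives

$$\mathbb E\,h\big(w,\ \mathbb E[S]\,L\big)\ \le\ \mathbb E\,h(w,SL)\ \le\ \mathbb E\,h\big(w,\ L/\mathbb E[S^{-1}]\big).$$

At $w=W(SL)$ the middle term vanishes, so Lemma 1 yields

$$\frac{W(L)}{\mathbb E[S^{-1}]}\ \le\ W(SL)\ \le\ \mathbb E[S]\,W(L).$$

Now square and use $\mathbb E[S^{\pm1}]^2\le\mathbb E[S^{\pm2}]$. ∎

### A.2 Lemmas for ellipsoids

Let $A$ be a symmetric positive definite $d\times d$ matrix, $d\ge1$, with eigenvalues $\lambda_i$, largest eigenvalue $\lambda$ and trace $\tau=\mu d$. Let $v$ be uniform on the unit sphere and put $q:=v^\top Av$. By symmetry $\mathbb E[vv^\top]=I/d$, so $\mathbb E[q]=\tau/d$.

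**Lemma 3 (Inverse moments).** *If $\tau>2\lambda$ and $g\sim\mathcal N(0,I_d)$, then*

$$\mathbb E\Big[\frac1{g^\top Ag}\Big]\le\frac1{\tau-2\lambda}\qquad\text{and}\qquad\mathbb E\Big[\frac1q\Big]\le\frac d{\tau-2\lambda}.$$

*Proof.* Concavity of the logarithm gives $1+2t\lambda_i\ge(1+2t\lambda)^{\lambda_i/\lambda}$ for $t\ge 0$. Writing $1/s=\int_0^\infty e^{-ts}\,dt$ and diagonalising $A$,

$$\mathbb E\Big[\frac1{g^\top Ag}\Big]=\int_0^\infty\prod_i(1+2t\lambda_i)^{-1/2}\,dt\le\int_0^\infty(1+2t\lambda)^{-\tau/(2\lambda)}\,dt=\frac1{\tau-2\lambda}.$$

Since $g/\|g\|$ is uniform on the sphere and independent of $\|g\|$, the left side equals $\mathbb E[\|g\|^{-2}]\,\mathbb E[1/q]$. By Jensen's inequality this is at least $\mathbb E[1/q]/d$. ∎

**Lemma 4 (Chord identity).** *Let $x$ be uniform in $E$ and independent of $v$, and let $\ell$ be the length of the chord through $x$ in direction $v$. Then $\ell=B/\sqrt q$, where $B\in(0,2]$ is independent of $q$ and $\mathbb E[1/B]<\infty$. If $G\sim\chi^2_{d+2}$ is independent of $B$, then $B\sqrt G$ has the law of $2\sqrt Q$, where $Q\sim\chi_3^2$.*

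*Proof.* The map $A^{1/2}$ sends $x$ to a uniform point $y$ of the unit ball, and stretches lengths along $v$ by $\sqrt q$. Hence $\ell=B/\sqrt q$, where $B$ is the length of the chord of the ball through $y$ in direction $A^{1/2}v$. By rotational invariance the law of $B$ given $v$ does not depend on $v$, so $B$ is independent of $q$.

If $d=1$, then $B=2$ and we are done. For $d\ge2$, fix $v$ and let $z\in\mathbb R^{d-1}$ be the component of $y$ orthogonal to the chord. Then $B=2\sqrt{1-\|z\|^2}$, and by Fubini's theorem the density of $z$ is proportional to this length. In polar coordinates, $\|z\|^2$ therefore has density proportional to $s^{(d-3)/2}(1-s)^{1/2}$ on $(0,1)$. That is,

$$B^2/4\sim\mathrm{Beta}\big(\tfrac32,\tfrac{d-1}2\big),$$

and in particular $\mathbb E[1/B]<\infty$.

The standard Beta–Gamma relation states that, for independent $Q\sim\chi^2_3$ and $Q'\sim\chi^2_{d-1}$, the ratio $Q/(Q+Q')$ has this Beta law and is independent of $Q+Q'\sim\chi^2_{d+2}$. So $(B^2/4)\,G$ has the law of $Q$. ∎

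### A.3 Optimal scaling in ellipsoids

**Theorem 1 (Computational cost).** *For a slice of length $\ell$ and any starting point in it,*

$$\mathbb E[N_{\rm out}\mid\ell]=\frac\ell w,\qquad\mathbb E[N_{\rm shrink}\mid\ell]=1+2\phi\Big(\frac w\ell\Big),\qquad\phi(u):=\frac{(1+u)\ln(1+u)-u}{u}.$$

*The sum of the two expectations is $C_\ell(w)$.*

*Proof.* Stepping-out makes one step for each point of the lattice $x_0-U+w\mathbb Z$ that lies in $[0,\ell]$. This lattice is uniformly shifted, so the mean number of steps is $\ell/w$. The resulting bracket is $I=[-a,\ell+b]$, where $a=(U-x_0)\bmod w$ and $b=(x_0-U-\ell)\bmod w$. Each of $a$ and $b$ is uniform on $(0,w)$.

Given $I$, let $X_1,X_2,\dots$ be independent and uniform on $I$. Run shrinkage by reading this sequence in order and skipping, at no cost, every term outside the current bracket. By rejection sampling, each term that is used is uniform on the current bracket given the past. So this reproduces the algorithm.

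*A term $X_n=\ell+t$ with $t>0$ is used exactly when no earlier term lies in $[0,\ell+t]$.* Indeed, until the sequence first enters that interval, the procedure is still running and the bracket contains the whole interval. The first term to enter is therefore used. If it comes before $X_n$, it either ends the procedure or cuts $X_n$ out of the bracket (ties have probability zero).

Given $I$, the mean number of rejections to the right of the slice is thus

$$\int_0^b\sum_{n\ge1}\Big(1-\frac{\ell+t}{|I|}\Big)^{n-1}\frac{dt}{|I|}=\int_0^b\frac{dt}{\ell+t}.$$

Since $P(b>t)=1-t/w$ for $0\le t\le w$, averaging over $I$ gives

$$\int_0^w\Big(1-\frac tw\Big)\frac{dt}{\ell+t}=\Big(1+\frac\ell w\Big)\ln\Big(1+\frac w\ell\Big)-1=\phi\Big(\frac w\ell\Big).$$

Rejections to the left contribute the same amount, and exactly one proposal is accepted. ∎

**Theorem 2 (Optimal slice width in a fixed slice).** *For deterministic $\ell$, the unique optimal width is $u_*\ell$, where $u_*$ is the unique positive solution of $u-\ln(1+u)=\frac12$. In terms of the lower branch of the Lambert function, $u_*=-1-\mathrm W_{-1}(-e^{-3/2})\approx1.3577$.*

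*Proof.* Apply Theorem 1 and Lemma 1 with $L=\ell$, noting that $h(u\ell,\ell)=2\ell\,[u-\ln(1+u)-\frac12]$. With $y=-1-u<-1$, the equation becomes $ye^y=-e^{-3/2}$. ∎

We now define the constant in (1). Let $Q\sim\chi_3^2$, so that $\mathbb E[\sqrt Q]=2\sqrt{2/\pi}$. Put $R:=\sqrt Q/\mathbb E[\sqrt Q]$ and $\kappa_\infty:=W(R)$. By (4) and Lemma 1, $\kappa_\infty$ is the unique positive solution of

$$\kappa=\frac12+\mathbb E\Big[R\ln\Big(1+\frac\kappa R\Big)\Big].$$

This is the equation by which Yallup et al. (2026) define their constant, and $1.3035$ is their numerical value for its root. By the scaling property in Lemma 1,

$$c:=W\big(2\sqrt Q\big)=4\kappa_\infty\sqrt{2/\pi}.$$

**Theorem 3 (Optimal slice width in an ellipsoid).** *For every $d\ge1$ and every symmetric positive definite $A$, the expected cost of an HRSS update from a uniform point of $E$ has a unique minimiser $w_*$, and*

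$$\tau-2\lambda\ \le\ \frac{c^2}{w_*^2}\ \le\ \tau+2\mu. \tag{5}$$

*Consequently, along any sequence of ellipsoids with $\lambda/\tau\to0$,*

$$w_*=4\kappa_\infty\sqrt{\frac2{\pi\mu d}}\;\big[1+O(\lambda/\tau)\big].$$

*In particular, if all eigenvalues lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, then (1) holds with relative error $O(1/d)$.*

*Proof.* By Theorem 1 and Lemmas 1 and 4, the minimiser exists and is unique, and

$$w_*=W\big(B/\sqrt q\big),\qquad c=W\big(B\sqrt G\big).$$

We have $\mathbb E[G]=d+2$, and Lemma 3 for the matrix $I_{d+2}$ gives $\mathbb E[1/G]\le1/d$. Applying Lemma 2 with $L=B$, first for $S=\sqrt G$ and then for $S=1/\sqrt q$, gives

$$d\ \le\ \frac{c^2}{W(B)^2}\ \le\ d+2,\qquad\qquad\frac1{\mathbb E[1/q]}\ \le\ \frac{W(B)^2}{w_*^2}\ \le\ \mathbb E[q]=\frac\tau d. \tag{6}$$

Multiply the two chains. The upper bound is $(d+2)\tau/d=\tau+2\mu$. The lower bound is $d/\mathbb E[1/q]$, which is at least $\tau-2\lambda$: by Lemma 3 if $\tau>2\lambda$, and trivially otherwise. This proves (5).

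Since $\mu\le\lambda$, dividing (5) by $\tau=\mu d$ gives

$$\Big|\frac{c^2}{\mu d\,w_*^2}-1\Big|\le\frac{2\lambda}{\tau},$$

which is the asymptotic formula. For eigenvalues in $[\lambda_-,\lambda_+]$ we have $\lambda/\tau\le\lambda_+/(\lambda_-d)$. ∎

**Corollary 1 (Optimal slice width in a ball).** *In a $d$-dimensional ball of radius $r$,*

$$\frac{cr}{\sqrt{d+2}}\ \le\ w_*\ \le\ \frac{cr}{\sqrt d}.$$

*Proof.* Here $q=r^{-2}$, so $w_*=rW(B)$, and the first chain in (6) applies. ∎
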